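# The Smallest Memory Scaffold with Near-Maximal Basins of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory scaffold of MESH (Sharma, Chandra & Fiete, 2022) is a loop between $N_L$ label neurons and $N_H$ binary hidden neurons, meant to make every $k$-hot label state an attractor. Its forward weights are random and its return weights are Hebbian. We ask whether designed weights could give larger basins of attraction, or equally robust basins with fewer neurons. We prove that for arbitrary real weights and thresholds, the number of hidden-layer errors that a scaffold always corrects is
$$O\!\left(\frac{N_H}{\sqrt k}\,\min\left\{1,\ \sqrt{\frac{N_H\log^5 k}{\min\{N_L,k^2\}}}\right\}\right).$$
For polynomially large $N_L\ge k^2$, this makes the original weights optimal up to logarithms: they reach the ceiling $N_H/\sqrt k$ with about $k^2$ hidden neurons, and no design reaches it with fewer. Below $N_L=k^2$ the quadratic cost can be beaten. Populations of neurons with staggered thresholds reach the ceiling with about $k\sqrt{N_L}+k^{7/4}$ neurons. Earlier quadratic bounds for reading out sparse binary vectors assumed a linear or OR-type encoder. Ours holds for any layer of bounded monotone neurons.

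## 1. Introduction

A content-addressable memory is useful to the extent that it repairs corrupted cues. In MESH (Sharma et al., 2022), repair is delegated to a fixed *memory scaffold*. A label layer with exactly $k$ active neurons drives a layer of sign neurons. These drive the label layer in return, where a Top-$k$ operation selects the next state. External patterns are attached to the hidden layer, so errors enter there.

Sharma et al. use Gaussian forward weights and Hebbian return weights. Dropping the sign nonlinearity and allowing a fixed recovery error, they estimate that order $k$ hidden neurons suffice when $N_L\gg k$. They measure basins by volume, and invoke convexity as protection against adversarial inputs.

A scaffold is built before any memory arrives, so its weights need not come from a learning rule. They could be the result of unlimited optimization. This suggests a question about the architecture itself: **how many hidden neurons does a scaffold need to have the largest possible basins, if its weights can be anything?** We measure a basin by its radius, the number of errors it is guaranteed to correct.

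The answer changes at $N_L\approx k^2$. Above this point no design improves polynomially on the random, Hebbian one. Below it, a designed scaffold needs polynomially fewer than $k^2$ hidden neurons.

Section 2 reviews existing bounds and Section 3 gives the central result. Sections 4 and 5 describe its two halves, a limit on all scaffolds and two constructions. Section 6 treats continuous activations. The main proofs are in the Appendix.

## 2. Existing Bounds Do Not Cover Designed Scaffolds

**Linear hidden layers.** Garg, Kleinberg & Peng (2026) show that reading every $k$-sparse vector from a linear code, with one linear or threshold unit per coordinate, takes $\Omega(k^2\log(N_L/k)/\log k)$ dimensions when $N_L\gtrsim k^3$. They apply a rank bound of Alon (2003) to the product of the decoding and encoding matrices. With a nonlinear hidden layer there is no such fixed matrix, because the effect of a label depends on which other labels are active.

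**OR neurons.** If every hidden neuron computes an OR of labels, the problem is one of group testing. Bounds on disjunctive codes then require $\Omega(\min\{N_L,k^2\})$ neurons (D'yachkov & Rykov, 1982). These arguments use the fact that one active input saturates a neuron.

**One-bit compressed sensing.** The hidden state consists of one-bit measurements of the label state. Acharya, Bhattacharyya & Kamath (2017) prove a quadratic lower bound for signals with arbitrary real amplitudes. For binary signals, however, $O(k^{3/2}\log N_L)$ measurements suffice with an unrestricted decoder, and iterative decoding tolerates adversarial flips (Matsumoto & Mazumdar, 2023). Bansal et al. (2022) show that the exponent $3/2$ is necessary for Gaussian matrices in a sparse regime. For general matrices they record only the counting bound $\Omega(k\log(N_L/k))$. We know of no stronger bound for general matrices with a Top-$k$ readout, with or without errors.

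**Other high-capacity networks.** Expander networks (Chaudhuri & Fiete, 2019) and the modular scaffold of Chandra et al. (2025) stabilize different sets of states. Shafiei Kafraj, Krotov & Latham (2026) stabilize the binary states of one layer through random symmetric weights to an analog layer. These works analyze particular constructions.

## 3. A Quadratic Hidden Layer Is Needed Only for Large Label Layers

Throughout, $k\ge2$ and $N_L\ge 2k$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between uses.

We identify a label state with its set $S$ of $k$ active labels. A *scaffold* consists of hidden activations and label inputs
$$h_a(S)=\operatorname{sgn}\Big(\sum_{x\in S}w_{ax}-\vartheta_a\Big),\qquad F_i(h)=\langle b_i,h\rangle+\tau_i ,$$
with arbitrary real parameters and $\operatorname{sgn}0=1$. It *has radius* $\rho$, a nonnegative integer, if
$$F_i(h)>F_j(h)\qquad\text{for all } i\in S,\ j\notin S,$$
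for every $S$ and every $h$ obtained by overwriting at most $\rho$ entries of $h(S)$ with values $\pm1$.

All $\binom{N_L}{k}$ states of such a scaffold are fixed points, so the first Top-$k$ update decides where a trajectory ends. The definition therefore describes attraction under the full recurrent dynamics, with ties counted as failures.

We will see that the radius never exceeds $CN_H/\sqrt k$. Call the basins *near-maximal* if the radius is at least $N_H/(\sqrt k\log^2k)$. Let $N_H^*(N_L,k)$ be the least size of a hidden layer with near-maximal basins.

**Theorem 3.1.** *Fix $\alpha\ge1$, and let $k\to\infty$ with $N_L=k^{\alpha+o(1)}$.*

1. *If $\alpha\ge2$, then $N_H^*=k^{2+o(1)}$, and the weights of MESH attain this exponent.*
2. *If $\alpha<2$, then $k^{\alpha-o(1)}\le N_H^*\le k^{\max\{7/4,\ 1+\alpha/2\}+o(1)}$.*

*In particular, near-maximal basins are possible with $k^{2-\Omega(1)}$ hidden neurons if and only if $\alpha<2$.*

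The lower bounds follow from Theorem 4.1, which gives $N_H^*\ge c\min\{N_L,k^2\}/\log^9k$. The upper bounds follow from Theorems 5.1 and 5.2.

## 4. Limits on the Radius of Any Scaffold

**Theorem 4.1.** *Every scaffold with radius $\rho$ satisfies*
$$\rho\le C\,\frac{N_H}{\sqrt k}\,\min\left\{1,\ \sqrt{\frac{N_H\log^5 k}{\min\{N_L,k^2\}}}\right\}.$$

The proof is in Appendix B. It assumes nothing about the size, precision or distribution of the weights.

The ceiling $N_H/\sqrt k$ is an analogue of the classical fact that a hyperplane cuts few edges of a hypercube (O'Neil, 1971). Our contribution is the second factor, which gives the following.

**Corollary 4.2.** *If $N_L\ge k^2$, correcting $\rho$ errors requires $N_H\ge c\,k\rho^{2/3}/\log^{5/3}k$.*

A hidden layer of size $k\operatorname{polylog}k$ is thus defeated by $\operatorname{polylog}k$ well-placed errors, whatever its weights.

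This limit does not come from the spacing of the hidden states. Take $N_L=k^2$, Gaussian weights, and $N_H=\lceil Ck^{3/2}\log k\rceil$. Two label states differ at each hidden neuron with probability at least $\arccos(1-1/k)/\pi\ge c/\sqrt k$. By Chernoff and union bounds, with high probability every Voronoi cell contains a ball of radius $ck\log k$ about its hidden state. Yet no scaffold of this size has radius above $Ck^{3/4}\log^4k$.

The proof uses the fact that a linear readout must separate the *mean* hidden activity of two ensembles of states, one containing label $i$ and the other label $j$. We swap $j$ for $i$ and shift the firing probabilities of the remaining labels so as to cancel the change in the mean. When $N_H\ll N_L$, linear algebra supplies a shift of total size about $\sqrt{N_H}$. This is affordable when $N_H\ll k^2$.

The difficulty is that the shift itself changes how the neurons respond, in a way that depends on $i$ and $j$. We therefore hide it among $T$ independent decoy shifts, built for other random pairs. By symmetry, the real shift then changes each neuron's mean response by only about $1/\sqrt T$ of its usual scale. A fixed-point argument makes the shifts consistent with the responses that they induce.

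## 5. Scaffolds That Reach the Ceiling

The original weights have near-maximal basins at quadratic size.

**Theorem 5.1.** *Let the $w_{ax}$ be independent standard Gaussians, let $\vartheta_a=\tau_i=0$, and let $b_i=\binom{N_L}{k}^{-1}\sum_{S\ni i}h(S)$. If $N_H\ge Ck^2\log N_L$, then with probability at least $1-1/N_L$ the scaffold has radius $\lfloor cN_H/\sqrt{k\log k}\rfloor$.*

The proof (Appendix C.1) adapts the standard analysis of correlation decoding (Plan & Vershynin, 2013) to the exact Hebbian weights.

For smaller label layers, we let each of $M$ random projections drive a population of neurons with evenly staggered thresholds. The summed activity of a population is a quantized copy of its input. Once $M$ is a large enough multiple of $N_L$, pseudoinverse return weights remove all linear crosstalk.

Two errors remain. Saturation of the populations is harmless once $M\gtrsim k^{3/2}$. Rounding is harmless once each population has about $k/\sqrt M$ neurons. The total is about $k\sqrt M$ neurons.

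**Theorem 5.2.** *If $N_L\le k^2$, there is a scaffold with*
$$N_H\le C\big(k\sqrt{N_L}+k^{7/4}\big)\log^{3/2}k$$
*and radius $\lfloor cN_H/(\sqrt k\log k)\rfloor$.*

The proof is in Appendix C.2. Its ingredients are familiar: dithered quantizers (Gray & Stockham, 1993; Dirksen & Mendelson, 2018), linear reconstruction from quantized frames (Goyal, Vetterli & Thao, 1998), and trading bit depth against the number of measurements (Slawski & Li, 2016). Here each quantization level costs a neuron, and the guarantee must hold for every state and every error pattern.

In the exponential regime of MESH, $k$ is a fixed fraction of $N_L$. With $N$ neurons in total, Theorem 5.2 then gives $\exp(N^{4/7-o(1)})$ states with near-maximal basins. The quadratic construction gives $\exp(N^{1/2-o(1)})$.

## 6. Continuous Activations

Appendix B proves Theorem 4.1 with each sign function replaced by an arbitrary nondecreasing activation $\sigma_a:\mathbb R\to[-1,1]$. Graded neurons therefore do not evade it. They can, however, give very small scaffolds if no errors need to be corrected.

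**Proposition 6.1.** *For every $N_L$, there is a scaffold of radius $0$ with $2k+1$ hidden $\tanh$ neurons.*

*Proof.* Number the labels $1,\dots,N_L$ and put $P_S(z)=\prod_{x\in S}(z+x)^2$. For $a=0,\dots,2k$, take $w_{ax}=\log(a+x)$ and a common threshold $\vartheta$. As $\vartheta\to\infty$,
$$\tfrac12e^{2\vartheta}\big(1+h_a(S)\big)\to P_S(a).$$
By Lagrange interpolation, $-P_S(-i)$ is a linear combination of $P_S(0),\dots,P_S(2k)$ with coefficients independent of $S$. It equals $0$ for $i\in S$ and is at most $-1$ otherwise. There are finitely many states, so a large finite $\vartheta$ suffices. ∎

The polynomial is the usual certificate that cyclic polytopes are neighborly (Gale, 1963). Li et al. (2026) use a polynomial encoding of this kind for unrestricted sparse codes. For graded neurons, Proposition 6.1 shows that a superlinear lower bound must involve robustness.

## 7. Discussion

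For $N_L\ge k^2$, the quadratic price of near-maximal basins belongs to the architecture, and better plasticity cannot remove it. For smaller label layers, shared inputs and heterogeneous thresholds reduce it polynomially.

Two gaps remain. For $\alpha<2$ we have not determined the exponent of $N_H^*$. For sign neurons, $N_L\ge k^2$ and radii far below the ceiling, we do not know whether Corollary 4.2 is tight or whether about $k^2$ neurons are still needed.

Our results are asymptotic and concern worst-case errors at every state. They do not conflict with the good average performance under random noise that Sharma et al. observe. We have also not examined whether the staggered scaffold meets their rank condition for heteroassociation.

# Appendix

Appendix A collects tools. Appendix B proves the limit on all scaffolds, and Appendix C analyzes the two constructions. We write $n=N_L$, $m=N_H$ and $w_a(S)=\sum_{x\in S}w_{ax}$.

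## A. Tools

Besides the Hoeffding and Chernoff inequalities, we use the following standard facts.

- **Littlewood–Offord bound** (Erdős, 1945). Consider a sum of independent variables, each uniform on two values. If $K$ of them have their two values at least $g>0$ apart, the sum falls in any half-open interval of length $g$ with probability at most $\binom K{\lfloor K/2\rfloor}2^{-K}\le(K+1)^{-1/2}$.
- **Fixed points** (Kakutani, 1941). A set-valued map from a nonempty compact convex subset of $\mathbb R^d$ to itself, with closed graph and nonempty convex values, has a fixed point.
- **Gaussian matrices** (Davidson & Szarek, 2001). For $M\ge n$, the least singular value of an $M\times n$ standard Gaussian matrix is below $\sqrt M-\sqrt n-t$ with probability at most $e^{-t^2/2}$.
- **Symmetric functions.** If $\Gamma$ is a symmetric function of i.i.d. variables $\omega_1,\dots,\omega_T$, then
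$$\operatorname{Var}\big(\mathbb E[\Gamma\mid\omega_1]\big)\le \mathbb E\Gamma^2/T.\tag{1}$$
This is Bessel's inequality, since the $T$ functions $\mathbb E[\Gamma\mid\omega_t]-\mathbb E\Gamma$ are projections of $\Gamma$ onto orthogonal subspaces and have equal norms.

**Lemma A.1.** *Let $N$ labels have real weights. Suppose $r\ge1$ of them have weight at least $u+g$, where $g>0$, and at least $N/4$ have weight at most $u$. Choose $\ell\ge1$ disjoint pairs of labels uniformly at random. Given the pairs, let $Z$ be the total weight of one independent, uniformly chosen member of each pair. Let $Q$ be the supremum, over half-open intervals of length $g$, of the conditional probability that $Z$ lies in the interval. Then $\mathbb EQ\le C\sqrt{N/(r\ell)}$.*

*Proof.* Let $K$ count the pairs joining one of the $r$ high labels to a low label. Each pair does so with the same probability $\pi\ge r/(2N)$. Two given pairs both do so with probability at most
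$$\pi^2\frac{N(N-1)}{(N-2)(N-3)}\le\pi^2(1+C/N).$$
Since $\mathbb EK\le N$, this gives $\operatorname{Var}K\le C\,\mathbb EK$. Chebyshev's inequality then gives $\mathbb E(K+1)^{-1}\le C/\mathbb EK\le CN/(r\ell)$. Now use $Q\le(K+1)^{-1/2}$ and Jensen's inequality. ∎

## B. Theoretical Results on Arbitrary Scaffolds

We prove Theorem 4.1 for $h_a(S)=\sigma_a(w_a(S))$, where each $\sigma_a:\mathbb R\to[-1,1]$ is nondecreasing. We begin with four reductions.

- Discarding labels preserves the radius, so we assume $2k\le n\le k^2$.
- We have $m\ge k$. To see this, take $k$ disjoint pairs $\{i,j\}$. The $k$ affine functions $F_i-F_j$ on $\mathbb R^m$ realize all $2^k$ strict sign patterns. No nontrivial linear combination of them is therefore constant, so their linear parts are independent.
- Subtracting a constant from all weights of a neuron only translates $\sigma_a$. So we assume that the weights of each neuron have median $0$.
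- We have $\rho<m$, since otherwise two states could be overwritten to the same vector. We may therefore assume that $k$ is large, by adjusting $C$. We also assume $\rho\ge1$.

### B.1 A Large Radius Separates Mean Hidden States

**Lemma B.1.** *For all $i\ne j$ there are $v\in[-1,1]^m$ and $\tau\in[-m,m]$ such that $\langle v,h(S)\rangle-\tau$ is at least $\rho$ when $i\in S$, $j\notin S$, and at most $-\rho$ when $j\in S$, $i\notin S$.*

*Proof.* Let $b=b_i-b_j$. Let $A$ index its $\rho$ largest entries in absolute value, and put $b^*=\min_{a\in A}|b_a|$. Overwriting the entries in $A$ with the least favorable signs shows that
$$\sum_{a\notin A}b_ah_a(S)+\tau_i-\tau_j$$
exceeds $\rho b^*$ in the first case and is below $-\rho b^*$ in the second. The expression is thus not constant, so $b^*>0$. Divide by $b^*$ and set $v_a=0$ on $A$. Both signs occur, so $|\tau|\le m$. ∎

### B.2 Background Activity Makes Most Labels Quiet

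Choose $\ell=\lfloor k/8\rfloor$ disjoint pairs of labels at random. Our states will contain one uniformly chosen member of each pair. Let $Z_a$ be the resulting input to neuron $a$. For fixed pairs, define
$$G_a(y)=\mathbb E\,\sigma_a(y+Z_a),\qquad e_a(x)=\sup_y|G_a(y+w_{ax})-G_a(y)|.$$

Each neuron has two *lists*: its labels of positive weight and its labels of negative weight. Order each list as $x_1,x_2,\dots$ by decreasing absolute weight.

We can write $\sigma_a(y)=-1+\int_{-1}^1\mathbf 1[\sigma_a(y)>z]\,dz$, where each indicator is a step function of $y$. Hence $e_a(x)$ is at most twice the largest probability that $Z_a$ lies in a half-open interval of length $|w_{ax}|$. The median weight is $0$, so Lemma A.1, applied to $w_a$ or $-w_a$, gives
$$\mathbb E_{\rm pairs}\,e_a(x_r)\le C\sqrt{n/(rk)}.$$

Put $B_a=\sum_{\rm lists}\sum_{s\ge0}2^{s/2}e_a(x_{2^s})$, summing over the positions that exist. By Markov's inequality we can fix the pairs so that
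$$\sum_aB_a\le Cm\sqrt{n/k}\,\log n,\qquad \sum_a\sum_xe_a(x)\le Cmn/\sqrt k.\tag{2}$$
For a suitable $\eta=Cm/\sqrt k$, at least $7n/8$ labels are then *quiet*, meaning that $\sum_ae_a(x)\le\eta$.

Let $k'=k-\ell$. From the quiet labels outside the pairs, set aside an ordered list of $k'$ *fillers*, and call the rest $X$. Since $2\ell\le n/8$ and $k'\le n/2$, we have $|X|\ge n/4$.

Let $\Phi_r$ be the set of the first $r$ fillers, empty for $r\le0$. For $R\subseteq X$, define
$$H_a(R)=G_a\big(w_a(R)+w_a(\Phi_{k'-|R|})\big).$$
If $|R|\le k'$, then $H(R)$ is an average of hidden states $h(S)$ with $|S|=k$ and $S\cap X=R$.

With $y=w_a(R)+w_a(\Phi_{k'-|R|-1})$, define for every label $x$
$$g_{a,R}(x)=G_a(y+w_{ax})-G_a(y),\qquad D_{a,R}(x)=G_a(y+w_{ax})-H_a(R).$$
For $x\in X\setminus R$, we have $D_{a,R}(x)=H_a(R\cup\{x\})-H_a(R)$.

The difference $g_{a,R}(x)-D_{a,R}(x)$ does not depend on $x$. It is the value of $g_{a,R}$ at filler number $k'-|R|$ if $|R|<k'$, and zero otherwise. Consequently
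$$\sum_a|D_{a,R}(x)|\le2\eta\qquad(x\in X).\tag{3}$$

Apply Lemma B.1 to distinct $i,j\in X$. It gives
$$2\rho\le\|H(\{i\})-H(\{j\})\|_1=\sum_a|g_{a,\emptyset}(i)-g_{a,\emptyset}(j)|\le2\eta.$$
This proves $\rho\le Cm/\sqrt k$.

### B.3 A Self-Consistent Ensemble of Decoys

Set
$$\kappa=10^{-4},\qquad \Lambda=\sqrt{2\log n},\qquad T=\lfloor\kappa n/(m\Lambda^2)\rfloor.$$
If $T=0$, then $m\log n\ge cn$, and the bound just proved implies the theorem. Assume $T\ge1$. Since $m\ge k\ge\sqrt n$, we have $T\le\kappa\sqrt n\le\kappa k$.

Draw independent *probes* $\omega_t=(i_t,j_t,\theta_t,\zeta_t)$, for $t=1,\dots,T$, each uniform on $X\times X\times[0,1]\times\{+,-,0\}$. Write $\omega=(\omega_1,\dots,\omega_T)$. Probe 1 will be the real one and the others the decoys.

Let $\mathcal Z\subset\mathbb R^X$ be the subspace of vectors with sum zero. Let $\mathcal P$ be the set of symmetric operators on $\mathcal Z$ with $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le m$. For $\Pi\in\mathcal P$, put
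$$d_t=\mathbf 1_{i_t}-\mathbf 1_{j_t},\qquad c_t=\Pi d_t.$$
The matrix $\mathbb E\,d_td_t^\top$ is $2/|X|$ times the projection onto $\mathcal Z$. Therefore
$$\mathbb E\,d_td_t^\top\preceq\tfrac8nI,\qquad \mathbb E\,c_tc_t^\top\preceq\tfrac8nI,\qquad \mathbb E\|c_t\|_2^2\le\tfrac{8m}n.\tag{4}$$

Define
$$\beta(x)=\Lambda\Big(\sum_tc_t(x)^2\Big)^{1/2},\qquad \Sigma(x)=\sum_t\theta_tc_t(x),\qquad \mathcal M=\bigcup_t\{i_t,j_t\}.$$
Let $p(x)=0$ for $x\in\mathcal M$. For other $x\in X$, let $p(x)$ be the point of $[0,\min\{1,2\beta(x)\}]$ nearest to $\beta(x)-\Sigma(x)$.

Given $\omega$, form $R$ by including each $x\in X$ independently with probability $p(x)$. Then add $i_t$ whenever $\zeta_t=+$, and add $j_t$ whenever $\zeta_t=-$. Weight the outcome by
$$\chi=\mathbf 1[\,|\mathcal M|=2T\,]\,\big(1-8\|\beta\|_1/k\big)_+.$$
Both $\chi$ and the conditional law of $R$ are symmetric in the probes. The weight $\chi$ does not depend on any $\theta_t$ or $\zeta_t$.

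By (4), $\mathbb E\|\beta\|_2^2\le8\kappa$, and so $\mathbb E\|\beta\|_1\le\sqrt{8\kappa n}\le\sqrt{8\kappa}\,k$. Also $\Pr(|\mathcal M|<2T)\le8T^2/n\le8\kappa^2$. Hence
$$\mathbb E\chi\ge1/2.\tag{5}$$
When $\chi>0$, we have $\sum_xp(x)\le k/4$. Since $k'-T\ge3k/4$, the exponential Markov inequality gives
$$\Pr(|R|>k'\mid\omega)\le e^{(e-1)k/4-3k/4}\le e^{-k/4}\qquad\text{when }\chi>0.\tag{6}$$

Define the mean activity and the mean response
$$\mu_a(\omega_1)=\mathbb E[\chi H_a(R)\mid\omega_1],\qquad J_a(\omega_1)=\mathbb E[\chi\, g_{a,R}\mid\omega_1]\in\mathbb R^X,$$
and let $\bar J_a=\mathbb EJ_a(\omega_1)$.

**Lemma B.2.** *There is $\Pi\in\mathcal P$ for which $\langle u-\Pi u,\bar J_a\rangle=0$ for all $a$ and all $u\in\mathcal Z$.*

*Proof.* The set $\mathcal P$ is compact and convex. Both $p$ and $\chi$ are continuous in $\Pi$, so $\bar J_a=\bar J_a(\Pi)$ is continuous by bounded convergence. Map $\Pi$ to the set
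$$\{\Pi'\in\mathcal P:\ \langle u-\Pi'u,\bar J_a(\Pi)\rangle=0\text{ for all }a\text{ and all }u\in\mathcal Z\}.$$
This map has closed graph and convex values. Each value contains the orthogonal projection onto the span of the $\mathcal Z$-components of the $m$ vectors $\bar J_a(\Pi)$, so it is nonempty. Kakutani's theorem applies. ∎

We fix this $\Pi$ from now on.

### B.4 One Probe Barely Changes the Response

**Lemma B.3.** *For $\nu=d_1$ and for $\nu=c_1$,*
$$\sum_a\mathbb E\big|\langle\nu,J_a(\omega_1)-\bar J_a\rangle\big|\le\frac{Cm\log^2n}{\sqrt{Tk}}.$$

*Proof.* Fix $a$, and extend $\nu$ by zero outside $X$. The function $g=g_{a,R}$ vanishes off the two lists of neuron $a$. Consider one list $x_1,\dots,x_N$. On it, $g$ has a sign that does not depend on $R$, and $|g(x_r)|$ is nonincreasing in $r$.

Put $\gamma_r=|g(x_r)|-|g(x_{r+1})|\ge0$, with $g(x_{N+1})=0$. For a set $I$ of positions, write $\nu(I)=\sum_{r\in I}\nu(x_r)$. The list contributes
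$$\pm\sum_r\gamma_r\,\nu(\{1,\dots,r\})$$
to $\langle\nu,g\rangle$.

Group the indices $r$ into blocks $2^s\le r<2^{s+1}$. Within block $s$, the $\gamma_r$ sum to at most $e_a(x_{2^s})$. As in the Rademacher–Menshov argument, the binary expansion of $r$ splits $\{1,\dots,r\}$ into dyadic intervals, with at most one of each length $2^u$, $0\le u\le s$.

Fix $s$ and $u$. The corresponding terms form a sum $\sum_I\gamma_I\nu(I)$ over a fixed family of disjoint intervals inside $\{1,\dots,2^{s+1}\}$. Here $\gamma_I$ is the sum of those $\gamma_r$ in block $s$ whose splitting uses $I$. Each $r$ uses at most one such $I$, so for every $R$,
$$\sum_I\gamma_I^2\le\Big(\sum_I\gamma_I\Big)^2\le e_a(x_{2^s})^2.$$

The function $\Gamma_I=\chi\,\mathbb E[\gamma_I\mid\omega]$ is symmetric in the probes, and $\mathbb E\Gamma_I^2\le\mathbb E\gamma_I^2$. By Cauchy–Schwarz, (1) and (4),
$$\mathbb E\Big|\sum_I\big(\mathbb E[\Gamma_I\mid\omega_1]-\mathbb E\Gamma_I\big)\nu(I)\Big|
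\le\Big(\frac1T\sum_I\mathbb E\Gamma_I^2\Big)^{1/2}\Big(\sum_I\frac{8|I|}n\Big)^{1/2}
\le\frac{4\cdot2^{s/2}e_a(x_{2^s})}{\sqrt{Tn}}.$$
Summing over $u$, $s$ and the two lists gives $CB_a\log n/\sqrt{Tn}$. Now sum over $a$ using (2). ∎

### B.5 The Shift Acts Through the Response

The function $\mu_a$ is Lipschitz in $\theta_1$. Define, almost everywhere,
$$\varepsilon_a(\omega_1)=\partial_{\theta_1}\mu_a(\omega_1)+\langle c_1,J_a(\omega_1)\rangle.$$

**Lemma B.4.** $\sum_a\mathbb E|\varepsilon_a|\le C\eta\sqrt{m/n}$.

*Proof.* The expectation $\mathbb E[H_a(R)\mid\omega]$ is multilinear in the probabilities $p(x)$, $x\in X\setminus\mathcal M$. Its partial derivatives are $\mathbb E[D_{a,R\setminus\{x\}}(x)\mid\omega]$. By (3), replacing $R\setminus\{x\}$ by $R$ changes these by at most $4\eta p(x)\le8\eta\beta(x)$, summed in absolute value over $a$.

Each $p(x)$ is piecewise linear in $\theta_1$, with slope $-c_1(x)$ or $0$. The slope is $-c_1(x)$ unless $x\in\mathcal M$, or $|\Sigma(x)|\ge\beta(x)$, or $\beta(x)\ge1/2$. In those cases, replacing the slope by $-c_1(x)$ costs at most $2\eta|c_1(x)|$, again by (3).

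Since $c_1$ has sum zero, $\langle c_1,D_{a,R}\rangle=\langle c_1,g_{a,R}\rangle$. The weight $\chi\le1$ does not depend on $\theta_1$, and $\mathbf 1[\beta\ge1/2]\le2\beta$. Therefore
$$\sum_a\mathbb E|\varepsilon_a|\le\eta\,\mathbb E\sum_{x\in X}|c_1(x)|\Big(12\beta(x)+2\cdot\mathbf 1[x\in\mathcal M]+2\cdot\mathbf 1\big[|\Sigma(x)|\ge\beta(x)\big]\Big).$$
We bound the three terms in turn.

1. Cauchy–Schwarz and $\mathbb E\|\beta\|_2^2\le8\kappa$ bound the first by $C(\mathbb E\|c_1\|_2^2)^{1/2}$.
2. The labels $i_1,j_1$ contribute at most $2\|c_1\|_2$ to $\sum_{x\in\mathcal M}|c_1(x)|$. The other probes are independent of $c_1$. Their expected contribution is at most $2T\|c_1\|_1/|X|\le C\|c_1\|_2$, since $T\le\sqrt n$.
3. Exchanging $i_t$ and $j_t$ negates $c_t$ and preserves $\beta$ and $|c_1|$. Condition on the unordered pairs and on the $\theta_t$. If $c_1(x)\neq0$, Hoeffding's inequality gives $\Pr(|\Sigma(x)|\ge\beta(x))\le2e^{-\Lambda^2/2}=2/n$. The third term is thus at most $4\,\mathbb E\|c_1\|_1/n\le C\,\mathbb E\|c_1\|_2$.

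By (4), each term is at most $C\sqrt{m/n}$. ∎

### B.6 Proof of Theorem 4.1

Fix $(i_1,j_1)=(i,j)$, and write $\mu_a$, $J_a$ and $\varepsilon_a$ as functions of $(\theta_1,\zeta_1)$.

Changing $\zeta_1$ affects neither $p$ nor $\chi$. When $\chi>0$ and $\zeta_1=0$, the set $R$ contains neither $i$ nor $j$. Hence
$$\mu_a(\theta,+)-\mu_a(\theta,-)=\langle d_1,J_a(\theta,0)\rangle.$$

Let $\phi_a(\theta)=\theta\mu_a(\theta,+)+(1-\theta)\mu_a(\theta,-)$. Lemma B.2 gives $\langle d_1-c_1,\bar J_a\rangle=0$. So, for almost every $\theta$,
$$\begin{aligned}\phi_a'(\theta)={}&\langle d_1,J_a(\theta,0)-\bar J_a\rangle\\
&+\theta\big[\varepsilon_a(\theta,+)-\langle c_1,J_a(\theta,+)-\bar J_a\rangle\big]\\
&+(1-\theta)\big[\varepsilon_a(\theta,-)-\langle c_1,J_a(\theta,-)-\bar J_a\rangle\big].\end{aligned}$$

Integrate over $\theta$ and average over $(i,j)$. Each value of $\zeta_1$ has probability $1/3$, so Lemmas B.3 and B.4 apply at the cost of a factor 3. Since $T\ge cn/(m\log n)$,
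$$\mathcal D:=\sum_a\mathbb E_{i,j}|\mu_a(1,+)-\mu_a(0,-)|
\le\frac{Cm\log^2n}{\sqrt{Tk}}+C\eta\sqrt{\frac mn}
\le\frac{Cm}{\sqrt k}\sqrt{\frac{m\log^5n}{n}}.\tag{7}$$

We now bound $\mathcal D$ from below. If $i=j$, then $\chi=0$. Otherwise take $v$ and $\tau$ from Lemma B.1, and suppose $\chi>0$ and $\zeta_1=+$. Then $R$ contains $i$ but not $j$. So $\langle v,H(R)\rangle-\tau$ is at least $\rho$ if $|R|\le k'$, and it is always at least $-2m\ge\rho-3m$. The opposite inequalities hold for $\zeta_1=-$.

The mean of $\chi$ given $\omega_1$ depends only on $(i,j)$, so $\tau$ cancels between the two cases. By (6),
$$\sum_av_a\big(\mu_a(1,+)-\mu_a(0,-)\big)\ge\mathbb E[\chi\mid i,j]\,\big(2\rho-6me^{-k/4}\big).$$
Averaging over $(i,j)$, and using (5) and $|v_a|\le1$, gives $\rho\le\mathcal D+3me^{-k/4}$.

Since $m/n\ge1/k$, the last term is absorbed by the right side of (7). Finally, $\log n\le2\log k$. ∎

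## C. Theoretical Results on the Constructions

### C.1 Hebbian Return Weights Give Near-Maximal Basins

*Proof of Theorem 5.1.* Fix $i\ne j$, and let $U$ be a uniformly random $(k-1)$-subset of the other labels. States containing both $i$ and $j$ cancel in $b_i-b_j$. This vector is therefore a positive multiple of the vector with entries
$$Y_a=\sqrt k\;\mathbb E_U\big[h_a(U\cup\{i\})-h_a(U\cup\{j\})\big].$$
Each $Y_a$ depends only on the weights of neuron $a$.

*Mean.* Gaussian weights satisfy $\mathbb E\,h_a(S)h_a(S')=\frac2\pi\arcsin(|S\cap S'|/k)$. The derivative of $\arcsin$ is at least 1. So if $i\in S$ and $j\notin S$,
$$\mathbb E\,Y_ah_a(S)\ge\frac2{\pi\sqrt k}.$$

*Tails.* Except with probability $2e^{-ck}$, at least a quarter of the other $n-2$ weights are above $1/2$ and at least a quarter are below $-1/2$. We can sample $U$ by choosing $k-1$ disjoint random pairs and one member of each. On the good event, Lemma A.1 shows that $w_a(U)$ lies in any half-open unit interval with probability at most $C/\sqrt k$. Hence
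$$|Y_a|\le C(1+|w_{ai}-w_{aj}|)$$
on that event. Since $|Y_a|\le2\sqrt k$ always, $Y_a$ is subgaussian with an absolute constant: $\mathbb Ee^{cY_a^2}\le2$.

*Clean states.* Subgaussian concentration gives
$$\Pr\Big(\sum_aY_ah_a(S)\le\frac m{\pi\sqrt k}\Big)\le e^{-cm/k}.$$
There are at most $n^{k+2}$ triples $(S,i,j)$. For $m\ge Ck^2\log n$, the total failure probability is at most $n^{-2}$.

*Errors.* Let $\delta=c_1/\sqrt{k\log k}$ and $\rho=\lfloor\delta m\rfloor$. For a fixed set $A$ of $\rho$ neurons, Cauchy–Schwarz and Markov's inequality give
$$\Pr\Big(\sum_{a\in A}|Y_a|\ge\frac m{2\pi\sqrt k}\Big)\le\Pr\Big(\sum_{a\in A}Y_a^2\ge\frac m{4\pi^2k\delta}\Big)\le2^{\delta m}e^{-cm/(k\delta)}.$$
There are at most $n^2(e/\delta)^{\delta m}$ choices of $(i,j,A)$. If $c_1$ is small enough, the union has probability at most $n^2e^{-\delta m\log k}$. This is at most $n^{-2}$ when the constant in $m\ge Ck^2\log n$ is large.

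Outside these two failure events, $\rho$ errors change $\sum_aY_ah_a(S)$ by less than $m/(\pi\sqrt k)$. The sum therefore stays positive. ∎

### C.2 Staggered Thresholds Beat the Quadratic Size

*Proof of Theorem 5.2.* Set
$$M=\big\lceil100\max\{n,\,k^{3/2}\log n\}\big\rceil,\qquad L=\sqrt{2\log M},$$
$$q=\Big\lceil20Lk\sqrt{(\log n)/M}\Big\rceil,\qquad \Delta=L\sqrt k/q.$$
Let $A$ be an $M\times n$ standard Gaussian matrix, and put $y_a(S)=\sum_{x\in S}A_{ax}$. Let $u_i$ be row $i$ of $MA^+$, so that
$$\langle u_i,y(S)\rangle=M\cdot\mathbf 1[i\in S].$$

Draw independent offsets $\xi_a$ uniformly from $[0,1)$. For $1\le a\le M$ and integers $-q\le s<q$, define
$$h_{a,s}(S)=\operatorname{sgn}\big(y_a(S)-(s+\xi_a)\Delta\big),\qquad F_i(h)=\frac\Delta2\sum_{a,s}u_{ia}h_{a,s}.$$

*Size.* Since $n\le k^2$, we have $M\le Ck^2$. The number of hidden neurons is therefore
$$m=2qM\le Ck\sqrt M\log k\le C\big(k\sqrt n+k^{7/4}\big)\log^{3/2}k.$$

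*Return weights.* Except with probability $e^{-M/32}$, the least singular value of $A$ is at least $\sqrt M/2$. Then $\|u_i\|_2\le2\sqrt M$ for all $i$.

By rotation invariance, $u_i/\|u_i\|_2$ is uniform on the sphere. Each of its coordinates exceeds $t$ in absolute value with probability at most $2e^{-Mt^2/2}$. Taking $t=2L/\sqrt M$ shows that all $|u_{ia}|\le4L$, except with further probability $2M^{-2}$.

*Saturation.* For a standard Gaussian $z$ with density $\varphi$,
$$\mathbb Ee^{L(|z|-L)_+}\le1+2\int_0^\infty e^{Lt}\varphi(L+t)\,dt=1+\frac1M.$$
For fixed $S$, the variables $y_a(S)/\sqrt k$ are independent standard Gaussians. Apply Markov's inequality and a union bound over $S$. Except with probability $en^{-2k}$, every $S$ satisfies
$$\sum_a\big(|y_a(S)|-L\sqrt k\big)_+\le\frac{3k^{3/2}\log n}L.$$
Let $\bar y_a$ be $y_a$ clipped to $[-L\sqrt k,L\sqrt k]$. Then
$$|\langle u_i,\bar y(S)-y(S)\rangle|\le12k^{3/2}\log n\le M/8.$$

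*Rounding.* Fix $A$ with the properties above, and put $Q_a(S)=\frac\Delta2\sum_sh_{a,s}(S)$. As $\xi_a$ varies, $Q_a(S)$ stays in an interval of length $\Delta$. Its mean is
$$\frac12\int_{-q\Delta}^{q\Delta}\operatorname{sgn}(y_a(S)-t)\,dt=\bar y_a(S).$$
Since $\Delta^2\le M/(400k\log n)$, Hoeffding's inequality gives
$$\Pr\big(|\langle u_i,Q(S)-\bar y(S)\rangle|>M/8\big)\le2e^{-M/(128\Delta^2)}\le2n^{-3k}.$$
A union bound over $(S,i)$ costs a factor $n^{k+1}$. All the failure probabilities together are less than $1/n$. So with probability at least $1-1/n$,
$$\big|F_i(h(S))-M\cdot\mathbf 1[i\in S]\big|\le M/4\qquad\text{for all }S\text{ and }i.$$

*Errors.* One flipped neuron changes each $F_i$ by at most $4L\Delta$. Allow at most
$$\frac M{32L\Delta}=\frac m{128\sqrt k\log M}\ge\frac{cm}{\sqrt k\log k}$$
flips. Active labels then still receive at least $5M/8$, and inactive labels at most $3M/8$. The Top-$k$ update returns $S$. ∎
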